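# Expected Regret of Reserve Prices Learned from Censored Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller learns a second-price reserve from $N$ records censored at a past reserve. Under a monotone hazard rate (MHR), Marla, Xu, and Zhou show that regret approaches the population minimax value $\Delta$ at the optimal rate $N^{-2/5}$. Their criterion selects the worst value distribution after the sample is drawn. We ask what learning costs when the distribution is fixed first. The learned reserve is then a lottery, so we begin by determining when lotteries can beat $\Delta$. If at most a fraction $1-1/e$ of values is censored, they cannot, for any number of bidders. In every nonidentifiable instance with heavier censoring, they can once there are enough bidders. We then give a rule with expected regret at most $\Delta+O(N^{-2/3})$ throughout the nonidentifiable regime, without additional smoothness. Up to the threshold $1-1/e$ we prove a matching lower bound, including the leading constant. Finally, no rule is rate-optimal under both criteria, and we determine the tradeoff between them up to a logarithmic factor.

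## 1 Introduction

A reserve price learned from data is sometimes too high and sometimes too low. If the seller is aiming at the best reserve for the true distribution, both errors lose revenue.

Censoring changes the target. Values below the past reserve are never recorded, and distributions that fit the records may call for different reserves. The seller then aims at a compromise. Under a distribution for which the compromise is too high, a further increase hurts and a small decrease helps. Sampling errors can therefore cancel.

### 1.1 When is the worst case chosen?

Marla, Xu, and Zhou [1] find the best compromise under MHR. It is a unique minimax reserve $r^\dagger$ with worst-case regret $\Delta$. They evaluate a learning rule by pairing each realized reserve with its own worst distribution. Under this criterion, the optimal excess over $\Delta$ has order $N^{-2/5}$.

The bidders' distribution, however, does not change with the seller's sample. For expected regret under the true distribution, [1, Proposition 5.7] inherits the bound $\Delta+O(N^{-2/5})$, but the lower bound no longer applies. This suggests the following questions.

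> *How much does learning add to expected regret under the distribution that generated the bids? Should a seller who cares about this quantity learn differently?*

### 1.2 Main results

**Randomization.** The first issue is whether $\Delta$ remains the right benchmark. We give a one-dimensional test for whether any lottery improves on $r^\dagger$. None does when the censored fraction is at most $1-1/e$, and this threshold is sharp (Theorem 3.2).

**Learning.** Bias in the learned reserve affects expected regret to first order, while noise enters only through its variance. Narrowing the estimation window from $N^{-1/5}$ to $N^{-1/3}$ reduces the excess to $O(N^{-2/3})$ (Theorem 4.2). A refined rule attains an explicit leading constant, which is optimal whenever the censored fraction is at most $1-1/e$ (Theorem 4.3).

**The two criteria conflict.** For $2/5<s\le2/3$, excess expected regret of order $N^{-s}$ forces an excess of order $N^{-(2-s)/4}$ under the criterion of [1], up to a factor $\sqrt{\log N}$. Each such pair of rates is attained (Theorems 4.2 and 4.4).

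### 1.3 Related work

We take the model and the population minimax reserve from [1]. That paper distinguishes the two criteria and proves that lotteries can at most halve $\Delta$. Its numerical games leave the value of randomization undetermined. Its criterion comes from work on censored pricing and inventory [2, 3]. Kumar and Mouchtaki [4] fix the distribution before sampling and evaluate newsvendor policies exactly, with a supremum over all demand distributions. We compare each distribution with its own population benchmark.

The timing of the worst case also matters under partial identification. Song [5] and Christensen et al. [6] maximize over the unidentified parameter before averaging over samples. Aradillas Fernández et al. [7] show that the two orders generally select different treatment rules. Montiel Olea et al. [8] keep the order used here. They note that first-order asymptotics with a fixed identified set cannot separate consistent rules, and they let the set shrink. We hold the set fixed and compute the next term. For the benefit of random prices under support information alone, see [9, 10].

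Our statistical tools have classical sources. The kernel comes from Donoho's modulus argument [11] and Gao's solution of its boundary version [12]. Low [13] determines bias–variance tradeoffs for linear functionals. Derumigny and Schmidt-Hieber [14] study bias against absolute deviation. Bias removal by Gaussian deconvolution appears in [15]. To use these ideas, we must show that $r^\dagger$ is a smooth function of the observables and control hidden bodies whose hazard jumps near $r^\dagger$.

### 1.4 Organization and notation

Section 2 states the model. Section 3 treats the population problem and Section 4 treats learning. Proofs are in the appendices. We write $x_+=\max\{x,0\}$, and $c,C$ for positive constants that may change between lines.

## 2 Model and Objective

### 2.1 Auction and censored bids

One item is sold by second-price auction to $n\ge2$ bidders with independent values from an MHR distribution $G$. We choose units so that the historical reserve is $1$. Each of $N$ independent records reveals a value if it is at least $1$, and otherwise shows no bid.

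Let $q=1-G(1)$ and let $g_0=g(1^+)$ be the right density at the boundary. The *boundary pair* is $\theta=(A,h)=(-\log q,\ g_0/q)$. We work in the nonidentifiable regime
$$\mathcal D=\{(A,h):0<A<h,\ h>1\}.$$
A *body* for $\theta$ is a cumulative hazard on $[0,1]$: a convex nondecreasing function $H$ with $H(0)=0$, $H(1)=A$, and slope at most $h$. Any body can be joined to any MHR tail with pair $\theta$. Reserves above $1$ are dominated by $1$, so we restrict reserves to $[0,1]$.

Put
$$K(z)=(1-e^{-z})^n,\qquad k=K',\qquad \eta(z)=\frac{k'(z)}{k(z)}=\frac{n-1}{e^z-1}-1,\qquad \chi(z)=k(z)(1-z).$$
Note that $0\le k\le1$ and that $\eta$ is decreasing. The regret $\ell_H(r)$ is optimal revenue minus revenue at $r$. It has minimum zero and satisfies
$$\ell_H'(x)=k(H(x))\,(xH'(x)-1).\tag{2.1}$$
We write $\ell_G$ for the regret under the body of $G$.

### 2.2 Two population benchmarks

Let $W_\theta(r)=\sup_H\ell_H(r)$, and define
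$$\Delta(\theta)=\min_rW_\theta(r),\qquad \Delta_{\rm rand}(\theta)=\inf_\mu\sup_H\int\ell_H\,d\mu,$$
where $\mu$ ranges over lotteries on reserves. Let $L(r)$ and $U(r)$ be the largest losses of $r$ against lower and higher reserves, so that $W_\theta=\max\{L,U\}$. We use three facts from [1, Sections 4–5 and Appendix A].

- **(F1)** $L$ is nondecreasing, $U$ is nonincreasing, and both are continuous. They cross only at the minimax reserve $r^\dagger\in(1/h,1)$, where both equal $\Delta>0$.
- **(F2)** For each $\theta\in\mathcal D$ there is $c>0$ with $W_\theta(r)-\Delta\ge c|r-r^\dagger|$.
- **(F3)** $\|\ell_H-\ell_{\tilde H}\|_\infty\le3\|H-\tilde H\|_\infty$, even for bodies with different pairs. Also, $W_\theta(r)$ is Lipschitz in $\theta$, uniformly in $r$.

### 2.3 Two learning criteria

Fix $M,\bar\beta>0$ and a compact set $\Theta\subset\mathcal D$. The class $\mathcal G$ contains the MHR distributions with pair in $\Theta$ whose density has an $M$-Lipschitz derivative on $[1,1+\bar\beta]$. This is the order of smoothness assumed in [1]. The body may have kinks. For a possibly randomized rule $\hat r$, define
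$$\mathcal E_N(\hat r)=\sup_{G\in\mathcal G}\{\mathbb E_G\,\ell_G(\hat r)-\Delta(\theta_G)\},\qquad
\mathcal W_N(\hat r)=\sup_{G\in\mathcal G}\{\mathbb E_GW_{\theta_G}(\hat r)-\Delta(\theta_G)\}.$$
Our criterion is $\mathcal E_N$, and that of [1] is $\mathcal W_N\ge\mathcal E_N$. Both cover every hidden body.

## 3 Randomized Reserves under MHR

### 3.1 The two worst-case bodies

By [1, Theorem 4.2], a worst-case body needs only two hazard levels. We need to know which levels, and how they move with $\theta$. Put $d=h-A$ and consider
$$H^b(x)=(A-b(1-x))_+,\qquad A\le b\le h,$$
$$H_z(x)=\max\{a(z)x,\ A-h(1-x)\},\qquad 0<z\le\min\{1,A\}.$$
Here $\tau(z)=(z+d)/h$ is the break point and $a(z)=z/\tau(z)$. The corresponding losses from posting too high and too low are
$$\mathsf L(b;r)=\int_0^rk(H^b(x))(bx-1)_+\,dx,\qquad \mathsf U(z;r)=\int_r^{\max\{r,\tau(z)\}}\chi(a(z)x)\,dx .$$

**Proposition 3.1 (Unique worst cases).** *For $\theta\in\mathcal D$ and $0<r<1$, we have $L(r)=\max_b\mathsf L(b;r)$ and $U(r)=\max_z\mathsf U(z;r)$. At $r=r^\dagger$, both maximizers are unique and locally Lipschitz in $\theta$. The map $\theta\mapsto r^\dagger$ has a locally Lipschitz gradient on $\mathcal D$.*

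Let $\ell_L$ and $\ell_U$ be the regret functions of the two maximizing bodies, and write $b,z,a,\tau$ for their parameters. These functions vanish at $s_L=\max\{1/b,\,1-A/b\}$ and at $\tau$, respectively. Both are smooth on $(s_L,\tau)$, which contains $r^\dagger$. Define
$$p_L=\ell_L'(r^\dagger)>0,\qquad p_U=-\ell_U'(r^\dagger)>0,\qquad w_L=\frac{p_U}{p_L+p_U},\qquad w_U=1-w_L,$$
$$\bar\ell=w_L\ell_L+w_U\ell_U,\qquad \nu=\frac{2p_Lp_U}{p_L+p_U},\qquad \kappa=\bar\ell''(r^\dagger).$$
The weights give $\bar\ell(r^\dagger)=\Delta$ and $\bar\ell'(r^\dagger)=0$. We call $\theta$ a *strict saddle* if $r^\dagger$ is the only minimizer of $\bar\ell$ and $\kappa>0$.

### 3.2 The censoring threshold

**Theorem 3.2 (When randomization helps).** *Let $\theta\in\mathcal D$.*

1. *$\Delta_{\rm rand}=\Delta$ if and only if $r^\dagger$ minimizes $\bar\ell$ on $[0,1]$.*
2. *If $G(1)\le1-1/e$, that is, $A\le1$, then $\theta$ is a strict saddle for every $n\ge2$. In particular, posting $r^\dagger$ with certainty is the only optimal lottery.*
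3. *If $A>1$, then $\Delta_{\rm rand}<\Delta$ for all sufficiently large $n$.*

Under MHR, the smallest optimal reserve excludes at most a fraction $1-1/e$ of bidders. With heavier censoring and many bidders, $\ell_U$ is nearly flat at $r^\dagger$ and falls steeply only at much higher reserves. Occasionally posting such a reserve then lowers worst-case regret.

## 4 Learning from Censored Bids

### 4.1 The cost of bias and variance

The next lemma bounds the expected regret of a concentrated lottery by its first two moments. It covers all bodies, although their regret functions can have kinks arbitrarily close to $r^\dagger$.

**Lemma 4.1 (Small lotteries).** *Let $\theta_i\to\theta\in\mathcal D$, let $H_i$ be a body for $\theta_i$, and let $r^\dagger(\theta_i)+Z_i$ be a random reserve. Suppose that $|\mathbb EZ_i|+\mathbb EZ_i^2=O(\delta_i)$ and $\mathbb E|Z_i|^3=o(\delta_i)$, where $\delta_i\to0$. Then*
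$$\mathbb E\,\ell_{H_i}(r^\dagger(\theta_i)+Z_i)-\Delta(\theta_i)\le\max_{j\in\{L,U\}}\Big\{\ell_j'(r^\dagger)\,\mathbb EZ_i+\tfrac12\ell_j''(r^\dagger)\,\mathbb EZ_i^2\Big\}+o(\delta_i),$$
*with the derivatives taken at the pair $\theta$.*

A density estimate with bandwidth $\beta$ has bias of order $\beta^2$ and variance of order $1/(N\beta)$. The criterion $\mathcal W_N$ adds the bias to the standard deviation. The criterion $\mathcal E_N$ adds it to the variance.

### 4.2 Regret of the plug-in rule

Consider functions $f$ on $[0,\infty)$ with a $1$-Lipschitz derivative and $f(0)=t>0$. Gao [12] shows that the minimum of $\int f^2$ is $t^{5/2}I_*$, where $I_*\approx0.26672$, and that the minimizer has compact support. Let $f$ be the minimizer for $t=1$, and put $\mathcal K=4f/(5I_*)$.

Let $\hat q$ be the fraction of records with a bid, and let
$$\hat g=\frac1{N\beta}\sum_{\text{bids }Y_i}\mathcal K\Big(\frac{Y_i-1}\beta\Big).$$
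The *plug-in rule* posts $r^\dagger(-\log\hat q,\ \hat g/\hat q)$ if this pair lies in $\mathcal D$, and posts $1$ otherwise. It does not use $M$ or $\Theta$.

**Theorem 4.2 (Regret of the plug-in rule).** *For every compact $\Theta\subset\mathcal D$ and $N^{-1/3}\le\beta\le N^{-1/5}$, the plug-in rule satisfies*
$$\mathcal E_N\le C\beta^2,\qquad \mathcal W_N\le C(N\beta)^{-1/2}.$$
*In particular, $\beta=N^{-1/3}$ gives expected regret at most $\Delta(\theta_G)+CN^{-2/3}$ under every $G\in\mathcal G$.*

### 4.3 The exact minimax constant

Define the continuous function
$$\mathsf C(\theta)=c_*\,e^{A}\big(M\,\nu\,\kappa_+^2\,h^2\,|\partial_hr^\dagger|^5\big)^{1/3},\qquad c_*=3\Big(\frac{16}{3125\,I_*^2}\Big)^{1/3}\approx1.25 .$$

**Theorem 4.3 (Exact cost of learning).**

1. *For every compact $\Theta\subset\mathcal D$, there is a rule such that, uniformly over $G\in\mathcal G$,*
$$\mathbb E_G\,\ell_G(\hat r)\le\Delta(\theta_G)+(\mathsf C(\theta_G)+o(1))N^{-2/3}.$$
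2. *If $\theta$ is a strict saddle in the interior of $\Theta$ and $\bar\beta h<1$, then*
$$\inf_{\hat r}\mathcal E_N(\hat r)\ge(\mathsf C(\theta)-o(1))N^{-2/3}.$$

*Consequently, if $\Theta$ is the closure of its interior and its pairs satisfy $A\le1$ and $\bar\beta h<1$, then*
$$\inf_{\hat r}\mathcal E_N(\hat r)=\Big(\max_\Theta\mathsf C+o(1)\Big)N^{-2/3}.$$

The condition $\bar\beta h<1$ lets the smoothness window fit inside the support of a uniform tail. For every $A\le1$ and $n\ge2$, the constant is positive at some values of $h$ arbitrarily close to $1$. Indeed, $1/h<r^\dagger<1$ prevents $r^\dagger$ from being constant in $h$ on any interval $(1,1+\varepsilon)$, an argument also used in [1].

The lower bound needs only two distributions. The tail that calls for the higher reserve receives the body that punishes low reserves. The other tail receives the body that punishes high reserves.

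### 4.4 The tradeoff between the criteria

**Theorem 4.4 (No rule is optimal for both).** *Suppose some interior pair of $\Theta$ has $\Delta_{\rm rand}=\Delta$, $\partial_hr^\dagger\ne0$, and $\bar\beta h<1$. Fix $2/5<s\le2/3$ and $C_0>0$. There is $c>0$ such that, for all large $N$ and every rule,*
$$\mathcal E_N\le C_0N^{-s}\quad\Longrightarrow\quad\mathcal W_N\ge\frac{c\,N^{-(2-s)/4}}{\sqrt{\log N}} .$$

The plug-in rule with $\beta=N^{-s/2}$ attains both exponents. The endpoints are as follows.

| Objective | Bandwidth | Bound on $\mathcal E_N$ | Bound on $\mathcal W_N$ |
|---|---|---|---|
| Worst case after sampling [1] | $N^{-1/5}$ | $N^{-2/5}$ | $N^{-2/5}$ |
| Expected regret | $N^{-1/3}$ | $N^{-2/3}$ | $N^{-1/3}$ |

In particular, every rule with $\mathcal W_N=O(N^{-2/5})$ has $\mathcal E_N\ge N^{-2/5-o(1)}$. The faster rate therefore requires a different rule.

## 5 Conclusion

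When at most a fraction $1-1/e$ of values is censored, the fixed minimax reserve remains the right target for expected regret. Learning it costs order $N^{-2/3}$, with an explicit constant, and calls for a narrower window than the criterion of [1].

Our bounds are uniform on compact subsets of the nonidentifiable regime. We have not treated pairs that approach its boundary. Where lotteries help, the upper bounds still hold, but the optimal lottery and the rate of convergence to $\Delta_{\rm rand}$ remain open.

## Appendix A. Proofs for the Population Problem

### A.1 Proof of Proposition 3.1

*Step 1: reserves that are too high.* Suppose $\ell_H(r)>0$ and the optima of $H$ lie below $r$. Put $b=(A-H(r))/(1-r)\in[A,h]$. Let $X$ and $X_b$ be the inverses of $H$ and $H^b$ on $(0,H(r)]$. By (2.1),
$$\ell_H(r)=\int_0^{H(r)}k\,(X-X')_+,\qquad \mathsf L(b;r)=\int_0^{H(r)}k\,(X_b-1/b)_+ .$$
Convexity gives $X'\ge1/b$ and $X\le X_b$. Hence
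$$\mathsf L(b;r)-\ell_H(r)\ge\int_0^rk(H)\,(1-H'/b)\,\mathbf 1\{xH'>1\}\,dx\ge0.\tag{A.1}$$
If $\mathsf L(b;r)=\ell_H(r)$, then $X=X_b$ wherever $X_b>1/b$. By convexity, $H=H^b$ on $[\max\{1/b,1-A/b\},1]$.

*Step 2: reserves that are too low.* Suppose the smallest optimum $s$ of $H$ exceeds $r$, and put $z=H(s)$. Then $0<z\le sH'(s^-)\le1$, and the slope bound gives $s\le\tau(z)$. For $x\le s$,
$$\ell_H(x)=s[1-K(z)]-x[1-K(H(x))]-\int_x^s(1-K-k)(H(v))\,dv .$$
The function $1-K-k$ is decreasing. As in [1], replacing $H$ by its chord on $[0,s]$ can only increase this expression. Thus
$$\ell_H(x)\le s\int_{x/s}^1\chi(zu)\,du\le\mathsf U(z;x)\qquad(x\le s).\tag{A.2}$$
Equality at $x=r$ forces $H$ to be linear on $[0,s]$ and $s=\tau(z)$, so $H=H_z$. Both families are feasible, which proves the formulas for $L$ and $U$.

For uniqueness, note that $\mathsf L(\cdot\,;r)$ and $\mathsf U(\cdot\,;r)$ are each positive on an interval. It suffices to show that every critical point in that interval has a negative second derivative.

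*Step 3: critical points of $\mathsf L$.* Put $w=1-r$, $\zeta=A-bw>0$, and $m=br-1>0$. Extend $k$ by zero to negative arguments; it remains log-concave. Then $J(b)=b\,\mathsf L(b;r)=\int_0^mk(\zeta-t)(m-t)\,dt$ is $C^2$, with
$$J'=\int_0^mk(\zeta-t)\,dt-wm\,k(\zeta),\qquad J''=k(\zeta-m)-w(2-w)k(\zeta)+w^2m\,k'(\zeta).\tag{A.3}$$
At a critical point of $\mathsf L$ we have $J'=J/b$, and we must show $J''<0$. Put $\phi(u)=k(\zeta-mu)/k(\zeta)$ and $\mu=m/b\in(0,1-w)$. The critical-point equation is
$$w=\int_0^1\phi(u)[1-\mu(1-u)]\,du .$$
Since $1-\mu/2>w$, there is $y>0$ for which the same equation holds with $e^{-yu}$ in place of $\phi$. The concave function $\log\phi(u)+yu$ vanishes at zero and cannot have one strict sign throughout $(0,1)$. Hence $\phi(1)\le e^{-y}$ and $-\phi'(0)\le y$.

Let $E=\int_0^1ue^{-yu}du=(1-(1+y)e^{-y})/y^2$ and $T=(1+y)w-1$. Then
$$(1+y)J''/k(\zeta)\le(1+y)\big[e^{-y}-w(2-w)+w^2y\big]=T^2-y^2E .$$
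The equation defining $y$ reads $T=yE-\mu(1-E)$, so $T<y\sqrt E$. Suppose $T\le-y\sqrt E$. Since $\mu<1-w=(y-T)/(1+y)$,
$$\sqrt E\le\frac{yE-T}{y-T}<\frac{1-E}{1+y}.$$
This implies $(1+y)^2E<1-E$. But $e^y\ge1+y+y^2/2$ gives $E\ge1/(1+(1+y)^2)$, a contradiction. Thus $T^2<y^2E$ and $J''<0$.

*Step 4: critical points of $\mathsf U$.* Put $\psi=-\chi'$ and $P(v)=\psi(v)/\chi(v)=1/(1-v)-\eta(v)$, so that $P'>0$ on $(0,1)$. Put $S=z+d$ and $y=a(z)r<z$. Differentiation gives $\partial_z\mathsf U=d\,Q/(hz^2)$, where
$$Q=\frac{z^2\chi(z)}d-\int_y^zv\psi(v)\,dv,\qquad zQ'=\frac{2z^2\chi(z)}d-\frac Sd\,z^2\psi(z)+\frac dS\,y^2\psi(y).$$
At $z=1$ we have $Q=-y\chi(y)-\int_y^1\chi<0$. Hence maximizers and critical points satisfy $z<1$.

Suppose $Q=0$. Since $\psi$ changes sign once, from negative to positive, $\psi(z)>0$. There is $y_1\in[y,z)$ with $\psi\ge0$ on $[y_1,z]$ and $\int_{y_1}^zv\psi=z^2\chi(z)/d$; we take $y_1=y$ if $\psi(y)\ge0$. Using $\psi'=P'\chi-P\psi>-P\psi$,
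$$z^2\psi(z)-y_1^2\psi(y_1)>(2-zP(z))\int_{y_1}^zv\psi=\frac{2z^2\chi(z)}d-\frac{z^3\psi(z)}d .$$
Since $(d/S)y^2\psi(y)\le y_1^2\psi(y_1)$, this gives $Q'<0$.

*Step 5: regularity.* Write $b=A+t(h-A)$ or $z=tA$. Near its unique maximizer, each objective is a $C^2$ function of $(t,r,\theta)$, maximized over $t\in[0,1]$. By continuity, nearby parameters have nearby maximizers.

If the $t$-derivative is nonzero, the maximizer is an endpoint and locally stays there. Otherwise the second derivative is negative, and the maximizer is locally the projection onto $[0,1]$ of a $C^1$ critical point. In both cases it is Lipschitz in $(r,\theta)$. By the envelope theorem, $L$ and $U$ have Lipschitz gradients near $(r^\dagger,\theta)$. Finally, $\partial_r(L-U)=p_L+p_U>0$, so the implicit function theorem completes the proof. ∎

### A.2 Nearly worst-case bodies

**Lemma A.1 (Local domination).** *Let $\theta_i\to\theta\in\mathcal D$ and $r_i=r^\dagger(\theta_i)$. Let $H_i$ be bodies for $\theta_i$ with $\ell_{H_i}(r_i)\to\Delta(\theta)$. Along a subsequence, there are $j\in\{L,U\}$, a neighborhood $I$ of $r^\dagger(\theta)$, and functions $\phi_i\to\ell_j$ in $C^3(I)$ such that*
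$$\ell_{H_i}\le\phi_i\ \text{ on }I,\qquad\phi_i(r_i)\le\Delta(\theta_i),\qquad \ell_{H_i}\to\ell_j\ \text{ on }[s_L,\tau].$$

*Proof.* Pass to a subsequence along which $H_i$ converges uniformly and its optima stay on one side of $r_i$. The limit is a worst case on that side. The last claim follows from (F3), uniqueness, and the equality cases in Steps 1–2.

If the optima lie above $r_i$, their distance from $r_i$ is bounded below, because regret is Lipschitz. Take $\phi_i=\mathsf U(z_i;\cdot)$ from (A.2). Then $\ell_{H_i}(r_i)\le\phi_i(r_i)\le\Delta(\theta_i)$, so uniqueness gives $z_i\to z$.

If the optima lie below $r_i$, take $\phi_i=\mathsf L(b_i;\cdot)$ from Step 1. Again $b_i\to b$, and it remains to prove domination. Drop the index, fix a small $\xi>0$, and put $\epsilon=b-H'((r-\xi)^+)\ge0$. Restricting (A.1) to $[0,r-\xi]$ and using $\mathbf 1\{xH'>1\}\ge(xH'-1)_+/h$ gives
$$\phi(r)-\ell_H(r)\ge\frac\epsilon{h^2}\big(\ell_H(r)-h\xi\big)\ge\frac{\epsilon\Delta}{2h^2}.$$
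The function $H-H^b$ is convex on $[r-\xi,1]$, vanishes at $r$ and $1$, and has slope at least $-\epsilon$. Its slope on $[r-\xi,r+\xi]$ is therefore at most $\epsilon\xi/(1-r-\xi)\le\epsilon$. By (2.1), $|\ell_H'-\phi'|\le C\epsilon$ on this interval, with $C$ independent of $i$ and $\xi$. Choosing $C\xi\le\Delta/(2h^2)$ gives $\ell_H\le\phi$ there. ∎

### A.3 Proof of Theorem 3.2

The function $\bar\ell$ is nonincreasing on $[0,s_L]$ and nondecreasing on $[\tau,1]$.

*Part 1.* If $\bar\ell\ge\Delta$, every lottery has regret at least $\Delta$ under one of the two bodies.

Otherwise, choose $t\in[s_L,\tau]$ with $\bar\ell(t)<\Delta$. Choose $v$ so that $\ell_L(t)+vp_L=\ell_U(t)-vp_U$; this common value is $\bar\ell(t)$. Post $t$ with probability $\epsilon$ and $r^\dagger+v\epsilon$ otherwise. If $\Delta_{\rm rand}=\Delta$, some body $H_\epsilon$ gives this lottery regret at least $\Delta-\epsilon^2$. Then $\ell_{H_\epsilon}(r^\dagger)\to\Delta$ as $\epsilon\to0$. Along a subsequence, Lemma A.1 bounds the same regret by
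$$(1-\epsilon)\big(\Delta+v\epsilon\,\ell_j'(r^\dagger)\big)+\epsilon\,\ell_j(t)+o(\epsilon)=\Delta-\epsilon\big(\Delta-\bar\ell(t)\big)+o(\epsilon).$$
This is a contradiction.

*Part 2.* It suffices to show that $\log(-\ell_L'/\ell_U')$ has a positive derivative on $(s_L,\tau)$. Put $T(v)=v\eta(v)$ and $y=H^b(x)\le Ax$. Multiplied by $x$, this derivative is
$$\Xi=bx\,\eta(y)+\frac{bx}{bx-1}-T(ax)+\frac{ax}{1-ax}.$$
We use the standard facts that $v/(e^v-1)$ has slope in $[-\tfrac12,0]$ and lies between $1-v/2$ and $1-v/2+v^2/12$. In particular, $-T'\le(n+1)/2$.

If $a<A$, then $z$ is a critical point, so $P(z)>0$ by Step 4. Since $\eta(z)\ge(n-1)(1/z-1/2)-1$, this forces $z>(n-1)/(n+1)$. As $a\ge z$,
$$a=A\quad\text{or}\quad a>\frac{n-1}{n+1}.\tag{A.4}$$
Because $A\le1$, it follows that $T(ax)\le T(Ax)+1$.

If $\eta(y)\ge0$, then $bx\,\eta(y)\ge T(Ax)$, and so
$$\Xi\ge\frac1{bx-1}+\frac{ax}{1-ax}>0 .$$
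This settles $n\ge3$, where $\eta>0$ on $(0,1]$.

The remaining case has $n=2$ and $\log2<y\le A\le1$. We first show that $b\le A+2$. Suppose not, and use the notation of Step 3 at $r^\dagger$. Then $m>1+\zeta$ and $\Delta\ge(b-A-1)K(\zeta)/b$. Also $J'\ge J/b=\Delta$, since the maximizer exceeds $A$. By (A.3),
$$w(1+\zeta)k(\zeta)\le K(\zeta)-\Delta\le\min\{2\Delta,\ (A+1)K(\zeta)/b\}.$$
On $[0,1]$ we have $\chi(v)\le4v(1-v)/((1+v)(2+v))\le0.3$, so $\Delta=U(r^\dagger)\le0.3w$. Using $bw=A-\zeta$, we obtain
$$(1+\zeta)k(\zeta)\le0.6,\qquad\frac{A-\zeta}{A+1}\le\frac{e^\zeta-1}{2(1+\zeta)} .$$
The first inequality fails on $[0.39,1]$, where $k\ge0.437$. The second fails for $\zeta<0.39$, where its left side exceeds $0.179$ and its right side is below $0.172$. Thus $b\le A+2$.

Now $bx=y+b-A\le y+2$ and $\eta(y)<0$. Convexity of $\eta$ gives $\eta(y)\ge-0.42+0.9(1-y)$. Therefore
$$bx\,\eta(y)+\frac{bx}{bx-1}\ge(2+y)\Big(\eta(y)+\frac1{1+y}\Big)\ge0.2+2.25(1-y).$$
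Also $-T(v)+v/(1-v)\ge\frac52v-1$, and (A.4) gives $ax\ge y/3$. The last two terms of $\Xi$ thus sum to at least $-\frac16-\frac56(1-y)$. Hence $\Xi>0$.

*Part 3.* Put $u=\tau(1)$. Then $\tau\le u$ and $a\le1/u$, and $Au>1$ because $(A-1)(h-A)>0$. Take $n\ge e^A$, so that $k$ increases on $[0,A]$ and $\Delta=U(r^\dagger)\le k(1)$. Note that $k(v)^{1/n}\to1-e^{-v}$.

Fix $r_1\in(1/A,u)$. Since $\mathsf L(A;r_1)^{1/n}\to1-e^{-Ar_1}>1-e^{-1}$, we have $r^\dagger<r_1$ for large $n$. Then $\Delta\ge\mathsf U(1;r_1)$, whose $n$th root tends to $1-e^{-1}$. As $r_1$ was arbitrary, $\limsup r^\dagger\le1/A$.

The function $\ell_L$ is convex on $[s_L,1]$, so $p_L\ge\Delta$. Moreover, $p_U\le k(r^\dagger/u)$, $\ell_L(\tau)\le h\,k(Au)$, and $\ell_U(\tau)=0$. Hence
$$\limsup_{n\to\infty}\Big(\frac{\bar\ell(\tau)}\Delta\Big)^{1/n}\le\frac{(1-e^{-1/(Au)})(1-e^{-Au})}{(1-e^{-1})^2}<1 .$$
The last inequality holds because $t\mapsto\log(1-e^{-e^t})$ is strictly concave. Part 1 finishes the proof. ∎

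## Appendix B. Proofs for Learning

### B.1 Proof of Lemma 4.1

It suffices to find, in every subsequence, a further subsequence on which the bound holds. If $\ell_{H_i}(r_i)$ has a limit below $\Delta(\theta)$, the left side has a negative limit and the right side tends to zero. Otherwise apply Lemma A.1. The event $\{r_i+Z_i\notin I\}$ has probability $O(\mathbb E|Z_i|^3)=o(\delta_i)$. Outside this event, bound $\ell_{H_i}$ by $\phi_i$ and expand $\phi_i$ to second order at $r_i$. ∎

### B.2 Proof of Theorem 4.2

Let $\gamma$ have compact support and a $1$-Lipschitz derivative. For small $\epsilon>0$, the extremal property of $f$ gives
$$\|f+\epsilon(\gamma-f)\|_2^2\ge I_*\big(1+\epsilon(\gamma(0)-1)\big)^{5/2}.$$
Differentiating at $\epsilon=0$, for $\gamma$ and for $-\gamma$, gives $|\int\mathcal K\gamma-\gamma(0)|\le1/5$. Any function with a $1$-Lipschitz derivative on an interval $[0,T]$ extends to such a $\gamma$.

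Write $\bar g=\mathbb E\hat g$. The densities in $\mathcal G$ are uniformly Lipschitz on $[1,1+\bar\beta]$, because they are nonnegative, have mass at most one, and have bounded $g_0$ and $g''$. Thus, uniformly on $\mathcal G$,
$$|\bar g-g_0|\le\frac{M\beta^2}5,\qquad\operatorname{Var}\hat g=(1+o(1))\frac{16g_0}{25I_*N\beta}.\tag{B.1}$$
For each $j\ge2$, Rosenthal's inequality gives
$$\mathbb E|\hat g-\bar g|^j=O((N\beta)^{-j/2}),\qquad\mathbb E|\hat q-q|^j=O(N^{-j/2}).\tag{B.2}$$

By Proposition 3.1 and a smooth cutoff, there is a function $\Phi$ on $\mathbb R^2$ that equals $r^\dagger(-\log q,g/q)$ near the points $(q,g_0)$ arising from $\Theta$. We can take it to have a bounded Lipschitz gradient and values in a compact subinterval of $(0,1)$. By (B.2), the plug-in reserve equals $\Phi(\hat q,\hat g)$ except with probability $O(N^{-1})$.

Put $Z=\Phi(\hat q,\hat g)-r^\dagger$. A first-order expansion with quadratic remainder gives $|\mathbb EZ|=O(\beta^2+1/(N\beta))=O(\beta^2)$. Also $\mathbb E|Z|^j=O((N\beta)^{-j/2})$. Lemma 4.1 with $\delta=\beta^2$, applied along any sequence in $\mathcal G$ with convergent pairs, bounds $\mathcal E_N$. The bound on $\mathcal W_N$ follows because $W_\theta$ is $h$-Lipschitz in the reserve. ∎

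### B.3 Proof of Theorem 4.3, Part 1

Put
$$\rho=\partial_g\Phi=e^A\partial_hr^\dagger,\qquad c_1=\frac{\nu|\rho|M}5,\qquad c_2=\frac{8\kappa_+\rho^2g_0}{25I_*}.$$
Then $\mathsf C=3(c_1c_2^2/4)^{1/3}$. Fix $\varepsilon\in(0,1)$.

*Step 1: tuning.* Set aside $\lceil\sqrt N\rceil$ records and compute $(\hat q,\hat g)$ from them with bandwidth $N^{-1/6}$. Let $\tilde\theta\in\Theta$ be a pair whose $(q,g_0)$ is nearest to this estimate. By (B.1)–(B.2), $|\tilde\theta-\theta_G|\le1/\log N$ except with probability $O(N^{-1})$.

We condition on $\tilde\theta$ and write $N$ for the number of remaining records. By compactness, it suffices to consider sequences along which $\theta_G$ and $\tilde\theta$ have a common limit. With all coefficients evaluated at $\tilde\theta$, set
$$N\beta^3=\frac{c_2+\varepsilon}{2(c_1+\varepsilon)},\qquad\sigma^2=\frac{16g_0}{25I_*N\beta},\qquad B=\frac{|\rho|M\beta^2}5,$$
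$$t=\frac{(p_U-p_L)B+\frac12\big(\ell_U''(r^\dagger)-\ell_L''(r^\dagger)\big)\rho^2\sigma^2}{p_L+p_U}.$$

*Step 2: the rule.* The nonlinearity of $\Phi$ causes bias of order $\sigma^2$. Since $\Phi$ need not be $C^2$, we remove this bias by deconvolution. Fix an even function $\omega$ of integral one whose Fourier transform is smooth and compactly supported. Define the Schwartz function $\Psi$ by $\widehat\Psi(\xi)=e^{\xi^2/2}\widehat\omega(\varepsilon\xi)$. It is even and has integral one. Its convolution with the standard normal density is $\varepsilon^{-1}\omega(\cdot/\varepsilon)$. Post
$$\hat r=\tilde\Phi(\hat q,\hat g)+t,\qquad\tilde\Phi(q,g)=\int\Phi(q,g-\sigma y)\Psi(y)\,dy .$$
For fixed $\varepsilon$, the gradient of $\tilde\Phi$ is Lipschitz uniformly in $N$, and $\tilde\Phi=\Phi+O(\sigma^2)$. In particular, $\hat r\in[0,1]$ for large $N$. By (B.1)–(B.2), $Z=\hat r-r^\dagger$ satisfies
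$$\mathbb EZ^2=\rho^2\sigma^2+o(\sigma^2),\qquad\mathbb E|Z|^3=O(\sigma^3).$$

*Step 3: the mean.* Since $\hat q$ is unbiased, replacing it by $q$ changes $\mathbb E\hat r$ by $O(N^{-1}+N^{-1/2}\sigma)=o(\sigma^2)$. Write $\hat g=\bar g+\sigma X_N$. By Lyapunov's theorem and (B.1), $X_N$ can be coupled with a standard normal $X$ so that $\mathbb E(X_N-X)^2\to0$. Both have mean zero, so
$$\big|\mathbb E\tilde\Phi(q,\bar g+\sigma X_N)-\mathbb E\tilde\Phi(q,\bar g+\sigma X)\big|\le C_\varepsilon\sigma^2\,\mathbb E\big[|X_N-X|(|X_N|+|X|)\big]=o(\sigma^2).$$
By the choice of $\Psi$,
$$\mathbb E\tilde\Phi(q,\bar g+\sigma X)=\int\Phi(q,\bar g-\varepsilon\sigma y)\,\omega(y)\,dy .$$
This differs from $\Phi(q,\bar g)$ by at most $C\varepsilon^2\sigma^2$, with $C$ independent of $\varepsilon$. Hence
$$|\mathbb EZ-t|\le B+C\varepsilon^2\sigma^2+o(\sigma^2).$$

*Step 4: regret.* The shift $t$ satisfies
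$$p_L(B+t)+\tfrac12\ell_L''\rho^2\sigma^2=p_U(B-t)+\tfrac12\ell_U''\rho^2\sigma^2=\nu B+\tfrac12\kappa\rho^2\sigma^2 .$$
The last expression is at most $c_1\beta^2+c_2/(N\beta)$. Also $\sigma^2\le C\varepsilon^{-1/3}N^{-2/3}$. Lemma 4.1 therefore gives
$$N^{2/3}\big(\mathbb E_G\ell_G(\hat r)-\Delta\big)\le3\Big(\frac{(c_1+\varepsilon)(c_2+\varepsilon)^2}4\Big)^{1/3}+C\varepsilon^{5/3}+o(1).$$
Letting $\varepsilon\to0$ sufficiently slowly with $N$ proves the claim. ∎

### B.4 A two-distribution inequality

Fix an interior pair $\theta$ with $\bar\beta h<1$. Let $N\beta^5\to0$ and $N\beta/\log N\to\infty$. Choose $\varsigma\in\{-1,1\}$ with $\varsigma\rho=|\rho|$. Consider the tail densities
$$g_\pm(x)=g_0\pm\varsigma M\beta^2f\big((x-1)/\beta\big),\qquad1\le x\le1+1/h .$$
Their hazards increase for small $\beta$, because $g_\pm'=O(\beta)$ while $g_\pm$ is bounded below. Their masses are $q+O(\beta^3)$. Their pairs $\theta_\pm=\theta+O(\beta^2)$ lie in $\Theta$, and their minimax reserves satisfy
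$$r_+-r_-=2|\rho|M\beta^2+O(\beta^3).$$

Give $g_-$ the maximizing body of type $L$ at $\theta_-$, and give $g_+$ the maximizing body of type $U$ at $\theta_+$. Both distributions belong to $\mathcal G$. Call their regret functions $\ell_-$ and $\ell_+$. By Proposition 3.1 and (F3), these are within $O(\beta^2)$ of $\ell_L$ and $\ell_U$. So are their derivatives near $r^\dagger$. Since $\ell_\pm(r_\pm)=\Delta(\theta_\pm)$, uniformly for $r\in[0,1]$,
$$\ell_-(r)-\Delta(\theta_-)=\ell_L(r)-\Delta-p_L(r_--r^\dagger)+O(\beta^2|r-r^\dagger|+\beta^4),$$
$$\ell_+(r)-\Delta(\theta_+)=\ell_U(r)-\Delta+p_U(r_+-r^\dagger)+O(\beta^2|r-r^\dagger|+\beta^4).$$

Let $P_\pm$ be the laws of the records and the rule's random seed. Write $dP_\pm=(1\pm D)\,d\bar P$, where $\bar P=(P_++P_-)/2$, and put $X=\hat r-r^\dagger$. Since $w_Lp_L=w_Up_U=\nu/2$,
$$\big|w_U(\ell_U(\hat r)-\Delta)-w_L(\ell_L(\hat r)-\Delta)\big|\le\nu|X|+CX^2 .$$
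Average the two excess regrets with weights $w_L$ and $w_U$. With $Y=\nu|D|+C\beta^2$, every rule satisfies
$$\mathcal E_N\ge\nu|\rho|M\beta^2-O(\beta^3)+\bar{\mathbb E}\big[\bar\ell(\hat r)-\Delta-Y|X|-CYX^2\big].\tag{B.3}$$

To control $D$, write $D=\tanh(S/2)$ with $S=\log(dP_+/dP_-)$. A bid at $x$ contributes $2\varsigma M\beta^2f((x-1)/\beta)(1+O(\beta^4))/g_0$ to $S$, and a no-bid contributes $O(\beta^3)$. Under either law, each summand has second moment $(4+o(1))M^2I_*\beta^5/g_0$. Its mean is a signed Kullback–Leibler divergence, of order $\beta^5$.

Put $V=NM^2I_*\beta^5/g_0$. Since $|D|\le|S|/2$, the inequalities of Rosenthal and Bernstein give
$$\bar{\mathbb E}D^2\le(1+o(1))V,\qquad\bar{\mathbb E}|D|^3=O(V^{3/2}),\qquad\bar P\big(|D|>C\sqrt{V\log N}\big)\le N^{-1}.\tag{B.4}$$

### B.5 Proof of Theorem 4.3, Part 2

If $\rho=0$, then $\mathsf C(\theta)=0$. The two maximizing bodies with a common uniform tail give $\mathcal E_N\ge0$, because $\bar\ell\ge\Delta$.

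Otherwise take $N\beta^3=c_2/(2c_1)$, so that $V$ has order $\beta^2$. At a strict saddle,
$$\bar\ell(r^\dagger+x)-\Delta\ge\max\{cx^2,\ \tfrac12\kappa x^2-C|x|^3\}.$$
The integrand in (B.3) is therefore nonnegative unless $|X|\le CY$. In that case it is at least $-Y^2/(2\kappa)-CY^3$. By (B.4),
$$\mathcal E_N\ge\nu|\rho|M\beta^2-\frac{\nu^2V}{2\kappa}-o(\beta^2)=(5c_1-2c_1-o(1))\beta^2=(\mathsf C(\theta)-o(1))N^{-2/3}.$$
The final statement of the theorem follows from Theorem 3.2 and the continuity of $\mathsf C$. ∎

### B.6 Proof of Theorem 4.4

Choose $\beta$ so that $\nu|\rho|M\beta^2=3C_0N^{-s}$. By Theorem 3.2, $\bar\ell\ge\Delta$. If $\mathcal E_N\le C_0N^{-s}$, then (B.3) and $|X|\le1$ give $\bar{\mathbb E}[Y|X|]\ge c\beta^2$.

By (B.4), $Y\le C\sqrt{N\beta^5\log N}$ outside an event of probability at most $N^{-1}=o(\beta^2)$. Hence
$$\bar{\mathbb E}|X|\ge\frac c{\sqrt{N\beta\log N}} .$$
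Facts (F2) and (F3) give $\mathcal W_N\ge c\,\bar{\mathbb E}|X|-C\beta^2$. The second term is negligible because $s>2/5$. Finally, $(N\beta)^{-1/2}$ has order $N^{-(2-s)/4}$. ∎
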